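# On the Generalization of Target-kernel Alignment: a Distribution-free Analysis with Out-of-sample Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-kernel alignment is measured on the eigenvectors of one kernel matrix, and the theory of the truncated kernel-based method (TKM) bounds the error at the points that produced this matrix. This paper asks whether the measured alignment also controls the error on new data. With the standard out-of-sample extension it does not: the target can be almost exactly the top eigenvector while every kernel expansion has constant test error. We show that a different extension always works. For every kernel and every distribution, it turns any in-sample estimate of a bounded target into a predictor whose test error is at most a universal constant times the in-sample error plus an alignment term read from the realized matrix. No eigengap, eigenvalue decay, source condition or stability is assumed, and the kernel itself may depend arbitrarily on the training covariates. A second extension gives the classical Vapnik–Chervonenkis bound, with leading constant one, for all bounded convex Lipschitz losses. Both use $n$ unlabeled points, and we prove that $o(n)$ unlabeled points do not suffice in this generality. As applications, we obtain random-design rates for general losses, including the misspecified regime, and an oracle inequality for data-driven kernel selection.

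## 1 Introduction

Target-kernel alignment was introduced to judge, from the training data, whether a kernel will predict well (Cristianini et al., 2001). In its spectral form, one expands the target in the eigenvectors of the kernel matrix and examines the decay of the coefficients $\xi_1,\dots,\xi_n$ (Braun et al., 2008; Canatar et al., 2021). Amini et al. (2022) showed that keeping only the top $r$ eigenvectors exploits fast decay better than kernel ridge regression does. Wang et al. (2024) extended this to Lipschitz losses. Their analysis replaces the complexity of the whole kernel by that of its truncation, at the price of the bias $\sum_{j>r}\xi_j^2$.

These two analyses are conditional on the covariates and bound the error at the training points only. The truncated space, however, is built from those same points. Without an eigengap, one new observation can change it completely, and a well-aligned sample might be a rare accident. The usual route to the test error assumes a population source condition or controls the norm of the estimator in the reproducing kernel Hilbert space (RKHS). This replaces the measured alignment by another hypothesis, and leaves open whether the measured alignment implies generalization at all.

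In this paper we show that it does, once the fitted values are extended to new points in the right way. We construct an operator $\mathrm{Ext}$ such that, for any bounded target $f$ and any vector $v$ of fitted values, with probability at least $1-\iota$,

$$
\|\mathrm{Ext}\,v-f\|_{\mathbb P}^2\le C\Big(\|v-f\|_n^2+\min_{r}\Big\{\sum_{j>r}\xi_j^2+\frac rn\Big\}+\frac{\log(n/\iota)}{n}\Big).
$$

The constant is universal, and the scores $\xi_j$ are those of the realized kernel matrix. The proof never compares empirical and population eigenvectors. It uses the fact that the training sample is exchangeable with random subsamples of a larger pool, so that some of these subsamples are at least as well aligned with the target.

### 1.1 Contributions

(i) We prove the bound above for every kernel, including kernels computed from the training covariates (Theorem 4.1). The term $r/n$ can be dropped when the leading eigenvectors are delocalized. With the labels as the target, the bound is computable from the data, and a version with weaker confidence needs no unlabeled points (Theorem 4.3).

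(ii) We show that the truncated space satisfies the Vapnik–Chervonenkis bound of a fixed $r$-dimensional class, with leading constant one (Theorem 4.4). No curvature of the loss is needed, so the hinge loss and the classification error are covered.

(iii) We show that the standard extension fails (Proposition 3.1), and that a linear number of unlabeled points is necessary for the bound above (Theorem 4.5).

(iv) We address three questions left open by Wang et al. (2024): random design, the misspecified regime, and data-driven selection of the kernel, here from a finite family (Section 5).

### 1.2 Related Work

Cristianini et al. (2001) and Cortes et al. (2012) derive error bounds from a scalar alignment score. Other data-dependent bounds use the RKHS norm together with the trace or the eigenvalue tail of the kernel matrix (Bartlett et al., 2005; Arora et al., 2019). Sharper predictions from the whole alignment spectrum rely on Gaussian models or on methods of statistical physics (Jacot et al., 2020; Spigler et al., 2020; Canatar et al., 2021). Liu et al. (2026) study eigen-alignment for ridge regression with targets in the RKHS. Blanchard & Zwald (2008) analyze classification after projection on kernel principal components. The standard extension of empirical eigenvectors is the Nyström formula (Bengio et al., 2003), which is known to shrink out-of-sample scores in high dimension (Lee et al., 2010).

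General bounds for data-dependent classes require a smoothness condition on a luckiness function (Shawe-Taylor et al., 1998), stability of the class, or small complexity of the union of the classes over all subsamples (Foster et al., 2019). They concern functions that are already defined off the sample. We need none of these conditions because we choose the off-sample values. Transductive bounds (Blum & Langford, 2003; Catoni, 2007) allow classes that depend symmetrically on the training and test covariates, but the truncated space depends on the training covariates alone. Likewise, the estimator of Forster & Warmuth (2002), applied to the kernel matrix that includes the test point, gives a bound in terms of the expected alignment. It does not give one in terms of the observed alignment.

Our proofs borrow the rank argument of conformal prediction (Vovk et al., 2005) and the reverse martingale with suffix averaging of Aden-Ali et al. (2023). Lemma C.1 is close in spirit to the framework of Chen et al. (2020), where the values are arbitrary and only the sampling is random.

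## 2 Preliminaries

**Problem setup.** Let $z_i=(\mathbf x_i,y_i)$, $i\in[2n]$, be independent draws from a distribution $\mathbb P$, with $n\ge2$. The training sample is $\mathcal D=(z_1,\dots,z_n)$. Of the other $n$ points only the covariates are observed. If no unlabeled data are available, half of the sample can play this role.

A *target* is any fixed function $f(z)\in[-1,1]$. The two main examples are a risk minimizer $f^*(\mathbf x)$ and the label $y$ itself. For a function $g$ and a vector $v\in\mathbb R^n$, write

$$
\|g-f\|_{\mathbb P}^2=\int (g(\mathbf x)-f(z))^2\,d\mathbb P(z),\qquad \|v-f\|_n^2=\frac1n\sum_{i=1}^n(v_i-f(z_i))^2 .
$$

For a loss $L$, let $\mathcal E(g)=\int L(y,g(\mathbf x))\,d\mathbb P$ and $\widehat{\mathcal E}(v)=\frac1n\sum_{i\le n}L(y_i,v_i)$. We write $\bar u$ for $u$ clipped coordinatewise to $[-1,1]$. All maps are assumed measurable. Outside Section 5 and its proofs, $C$ denotes a universal constant that may change from line to line.

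**Kernel rules.** A *kernel rule* maps $(\mathbf x_1,\dots,\mathbf x_n)$ to a positive semi-definite matrix $\mathbf K$, together with orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_n$ for its eigenvalues $\mu_1\ge\dots\ge\mu_n$. The basic example is $\mathbf K=\{K(\mathbf x_i,\mathbf x_j)/n\}$ for a fixed kernel $K$. Data-driven bandwidths, graph kernels and Gram matrices of representations learned from the training covariates are also kernel rules.

We fix a finite family $\Theta$ of rules, possibly a single one. For $\theta\in\Theta$ and $0\le r\le n$, let $V_{\theta,r}\subset\mathbb R^n$ be the span of the top $r$ eigenvectors. The fitted values of TKM lie in this space. The target alignment scores are $\xi_{\theta,j}(f)=n^{-1/2}\sum_iu_{j,i}f(z_i)$.

**Alignment complexity.** Given $\iota\in(0,1)$, set

$$
B=2n|\Theta|/\iota,\qquad t=20\log B,\qquad c_1=10^{-6}.
$$

The leverage of point $i$ in $V_{\theta,r}$ is $h_i=\sum_{j\le r}u_{j,i}^2$. We define the effective rank and the alignment complexity by

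$$
d_{\theta,r}=\min\big\{r,\ \#\{i:h_i>c_1/t\}\big\},\qquad
\Gamma(f)=\min_{\theta,r}\Big\{\sum_{j>r}\xi_{\theta,j}(f)^2+\frac{d_{\theta,r}}n\Big\}.
$$

For an ordered tuple $I$ of $n$ points and a vector $w\in\mathbb R^I$, we write $\Gamma_I(w)$ for the same quantity computed by running the rules on $I$.

## 3 Standard Out-of-sample Extension

TKM extends its fitted values by minimum-norm interpolation, so its output has the form $\sum_i\alpha_iK(\cdot,\mathbf x_i)$. No predictor of this form can turn alignment into generalization for all kernels, even after clipping or any other post-processing.

**Proposition 3.1.** *For every $n$ there are a covariate distribution, a linear kernel $K\le3$ and a function $f^*$ in its RKHS, with values in $\{1/3,1\}$, such that with probability at least $0.99$,*

$$
\sum_{j\ge2}\xi_j(f^*)^2\le\frac{50}n,\qquad\text{while}\qquad \|g-f^*\|_{\mathbb P}^2\ge\frac1{10}
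$$

*for every function $g$ that depends on $\mathbf x$ only through $(K(\mathbf x,\mathbf x_i))_{i\le n}$.*

The proof is given in Appendix A. In this example the projection of $f^*$ on the top eigenvector has in-sample error $O(1/n)$ and constant test error. Thus a general theorem requires a different extension.

## 4 Resampled Out-of-sample Extension

We first define a completion procedure. Its input is a pool of $N$ covariates, $n<N\le2n$, and values $v\in[-1,1]^A$ on the anchor set $A=[a]$, where $n/2\le a\le n$.

1. Draw $M=\lceil B^5\rceil$ independent, uniformly distributed ordered $n$-tuples $I_1,\dots,I_M$ of distinct elements of $[N]$.
2. For each $k$, let $w^k$ minimize $\Gamma_{I_k}(w)$ over all $w\in[-1,1]^{I_k}$ that agree with $v$ on $A\cap I_k$. Break ties by the first pair $(\theta,r)$ and then by the least norm.
3. Keep the $q=\lceil32t\rceil$ tuples with the smallest $\Gamma_{I_k}(w^k)$, breaking ties by $k$. For $i\in[N]$, let $\widehat w_i$ be the average of $w_i^k$ over the kept tuples that contain $i$, or $0$ if there are none.

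Step 2 fills in the missing values so as to maximize alignment. Step 3 retains the subsamples on which this succeeds best.

For each integer $s\in\mathcal S=(n/2,n]$, run the procedure with fresh tuples and $a=n$ on the pool $(\mathbf x_1,\dots,\mathbf x_{n+s-1},\mathbf x)$. Let $g_s(\mathbf x)$ be its output at the last point. The *resampled extension* is

$$
\mathrm{Ext}\,v(\mathbf x)=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}g_s(\mathbf x).
$$

It sees the labels only through $v$ and does not depend on the loss. One evaluation takes $\mathrm{poly}(n,|\Theta|,1/\iota)$ calls to the rules and box-constrained least squares problems.

### 4.1 The Upper Bound for the Resampled Extension

**Theorem 4.1.** *Let $\Theta$, $\mathbb P$ and the target $f$ be arbitrary, and let $v\in[-1,1]^n$ be any function of the training sample. Then, with probability at least $1-\iota$,*

$$
\|\mathrm{Ext}\,v-f\|_{\mathbb P}^2\le C\Big(\|v-f\|_n^2+\Gamma(f)+\frac tn\Big).
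$$

The proof is given in Appendix B. The probability is over the training sample, the unlabeled points and the tuples. The right-hand side is random, so the theorem applies even when good alignment is a rare event under $\mathbb P$.

**Corollary 4.2.** *Each of the following holds with probability at least $1-\iota$.*

*(a) If $(\theta,r)$ and $u\in V_{\theta,r}$ are chosen from the training sample in any way, then*

$$
\|\mathrm{Ext}\,\bar u-f\|_{\mathbb P}^2\le C\Big(\|u-f\|_n^2+\frac{d_{\theta,r}+t}n\Big).
$$

*(b) If $|y|\le1$ and $\mathbf y=(y_1,\dots,y_n)$, then $\|\mathrm{Ext}\,\mathbf y-y\|_{\mathbb P}^2\le C(\Gamma(y)+t/n)$.*

Part (a) follows from $\|\bar u-f\|_n\le\|u-f\|_n$ and $\Gamma(f)\le\|u-f\|_n^2+d_{\theta,r}/n$. It converts any fixed-design bound for TKM with a bounded target into a bound on the test error. Part (b) is the case $f=y$, $v=\mathbf y$. Its right-hand side is observable, and for binary labels it also bounds the classification error of $\operatorname{sign}(\mathrm{Ext}\,\mathbf y)$.

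**The role of the effective rank.** Suppose that $h_i\le\beta r/n$ for all $i$ and that $r\le c_1n/(\beta t)$. Then $d_{\theta,r}=0$, and part (b) bounds the test error by a constant times the label energy beyond the first $r$ modes, plus $t/n$. Here $r$ may be of order $n/(\beta\log n)$. Up to this logarithm, it is the upper bound suggested by the learning curves of Spigler et al. (2020), now under a condition that can be checked on the sample.

For localized eigenvectors the rank term is needed. Take $r$ atoms of mass $1/n$ with independent random signs as labels, and label $0$ elsewhere. Let $K(\mathbf x,\mathbf x')=1$ if $\mathbf x=\mathbf x'$ is one of these atoms, and $0$ otherwise. Then $\sum_{j>r}\xi_j^2=0$, but each atom is missing from the training sample with probability at least $1/4$. Every learner therefore has average error at least $r/(4n)$.

If a weaker dependence on the confidence level is acceptable, the observable bound needs no unlabeled points.

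**Theorem 4.3.** *Let $|y|\le1$ and $\iota=1/2$. Let $g(\mathbf x)$ be the output at the last point of the completion procedure on $(\mathbf x_1,\dots,\mathbf x_n,\mathbf x)$, with $a=\lceil n/2\rceil$ and $v=(y_1,\dots,y_a)$. Then*

$$
\mathbb E\Big[\frac{\|g-y\|_{\mathbb P}^2}{\Gamma(y)+t/n}\Big]\le C .
$$

*In particular, $\|g-y\|_{\mathbb P}^2\le C\eta^{-1}(\Gamma(y)+t/n)$ with probability at least $1-\eta$.*

### 4.2 The Upper Bound with Leading Constant One

A constant factor is harmless for rates, but it matters when the training risk is not small. A second extension removes it.

**Theorem 4.4.** *For every $\Theta$ and $\iota$ there are extension operators $\widetilde{\mathrm{Ext}}_{\theta,r}$, computed from $\mathbf x_1,\dots,\mathbf x_{2n}$ alone, with the following property. Let $\mathbb P$ be arbitrary, and let $L(y,\cdot):[-1,1]\to[0,M_L]$ be convex and $M_L$-Lipschitz. Let $v=\sigma(u)$, where $(\theta,r)$, the vector $u\in V_{\theta,r}$ and the nondecreasing map $\sigma:\mathbb R\to[-1,1]$ are chosen from the training sample in any way. Then, with probability at least $1-\iota$,*

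$$
\mathcal E(\widetilde{\mathrm{Ext}}_{\theta,r}v)\le\widehat{\mathcal E}(v)+CM_L\sqrt{\frac{(r+1)\log(n+1)+t}{n}} .
$$

The proof is given in Appendix C. With $\sigma=\operatorname{sign}$ and $L(y,b)=(1-yb)/2$, the theorem bounds the error of a randomized classifier by the training error of any linear classifier in the top $r$ eigenvectors. The key step is Lemma C.1. It shows that a binary vector computed from the covariates in an arbitrary way can be extended so that a Hoeffding-type inequality holds against every fixed test function. This extension solves a convex program of exponential size, and we claim no efficiency for it.

### 4.3 Lower Bound

The next result shows that the unlabeled points are needed. It holds for all learners, whether or not they proceed by extension.

**Theorem 4.5.** *For all $n\ge2$ and $m\ge0$ there is a kernel rule on a finite covariate space with the following property. For every learner $\widehat g$ that uses $n$ labeled and $m$ unlabeled points, there is a distribution with noiseless labels in $\{-1,1\}$ such that*

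$$
\Pr\Big(\mathbf K=\mathbf y\mathbf y^\top/n\ \text{ and }\ \|\widehat g-y\|_{\mathbb P}^2\ge\frac14\Big)\ge\frac1{48}\binom{n+m}{m+1}^{-1}.
$$

The proof is given in Appendix D. On this event the alignment is perfect and $\Gamma(y)\le1/n$. If $m=o(n)$, the probability is at least $e^{-o(n)}$, and a bound of the form in Corollary 4.2(b) would force the error to be $o(1)$. So the order $n$ of the unlabeled sample size in Theorem 4.1 is optimal. If $m=0$, the probability is at least $1/(48n)$. So the factor $\eta^{-1}$ in Theorem 4.3 cannot be replaced by $\eta^{-\beta}$ for any $\beta<1$.

## 5 Applications to General Losses

### 5.1 Technical Assumption

We use a pointwise form of the curvature condition of Wang et al. (2024). The target need not belong to any RKHS.

**Assumption 5.1.** The loss $L(y,\cdot)$ is convex and $M_L$-Lipschitz on $[-1,1]$. There are a function $f^*$ with $|f^*|\le1/2$ and constants $0<c_0\le c_0'$ such that, for all $\mathbf x$ and all $b\in[-1,1]$,

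$$
c_0(b-f^*(\mathbf x))^2\le\mathbb E\big[L(y,b)-L(y,f^*(\mathbf x))\mid\mathbf x\big]\le c_0'(b-f^*(\mathbf x))^2 .
$$

For such $f^*$, this covers the squared loss with bounded responses and the logistic loss. It also covers the check loss when the conditional density is bounded above and below on $[-1,1]$. In this section constants may depend on $M_L,c_0,c_0'$.

### 5.2 Kernel Selection and Learning Rates

Extend the loss to the convex function $L^+(y,b)=L(y,\bar b)+M_L(|b|-1)_++(|b|-1)_+^2$ on $\mathbb R$. For a sufficiently large constant $C_0$, define

$$
(\widehat\theta,\widehat r,\widehat u)\in\operatorname*{argmin}_{\theta,\ r,\ u\in V_{\theta,r}}\Big\{\sum_{i=1}^nL^+(y_i,u_i)+C_0r\Big\},\qquad \widehat f=\mathrm{Ext}\,\overline{\widehat u}.
$$

**Corollary 5.2.** *Under Assumption 5.1, with probability at least $1-2\iota$,*

$$
\mathcal E(\widehat f)-\mathcal E(f^*)\asymp\|\widehat f-f^*\|_{\mathbb P}^2\le C\min_{\theta,r}\Big\{\sum_{j>r}\xi_{\theta,j}(f^*)^2+\frac rn\Big\}+C\frac{\log(n|\Theta|/\iota)}n .
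$$

Thus $\widehat f$ attains, out of sample, the best trade-off between alignment and complexity in the family. In particular, suppose that the realized scores of some rule satisfy $\xi_j^2\lesssim j^{-2\gamma\alpha-1}$. Then the first term is of order $n^{-2\gamma\alpha/(2\gamma\alpha+1)}$, for any $\gamma>0$. The same rate follows from population assumptions.

**Corollary 5.3.** *Suppose that Assumption 5.1 holds and that $\Theta$ contains a fixed kernel $K\le\kappa^2$ with a separable RKHS. Suppose that its integral operator $T$ has eigenvalues $\widetilde\mu_j\lesssim j^{-\alpha}$ with $\alpha>1$, and that $f^*=T^\gamma g$ for some square-integrable $g$ and some $\gamma>0$. Then, with $\iota=1/n$,*

$$
\mathbb E\big[\mathcal E(\widehat f)-\mathcal E(f^*)\big]\lesssim n^{-\frac{2\gamma\alpha}{2\gamma\alpha+1}}+\frac{\log|\Theta|}n ,
$$

*where the constant also depends on $\kappa,\alpha,\gamma,\|g\|_{\mathbb P}$ and the constant in the eigenvalue bound.*

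Both proofs are given in Appendix E. The estimator knows neither $\gamma$ nor $\alpha$, and it does not saturate at $\gamma=1$. For $\gamma<1/2$ it needs no embedding condition of the kind used for least squares by Fischer & Steinwart (2020) and Zhang et al. (2024).

## 6 Discussions and Conclusion

### 6.1 Comparison and Discussions

(a) Amini et al. (2022) and Wang et al. (2024) bound the in-sample error. The former suggest passing to the population norm through uniform norm comparisons. Proposition 3.1 shows that this requires assumptions beyond alignment, and Theorem 4.1 shows that none are needed after the extension is changed.

(b) Up to constants and the term $t/n$, Corollary 4.2(b) is at least as strong as the norm-based bound used by Arora et al. (2019). Let $Q=\operatorname{tr}(\mathbf K)\sum_j\xi_j^2/\mu_j$. Since $\mu_{r+1}\le\operatorname{tr}(\mathbf K)/(r+1)$, the choice $r=\min\{n,\lfloor\sqrt{nQ}\rfloor\}$ gives $\Gamma(y)\le2\sqrt{Q/n}$. In the example of Proposition 3.1, all eigenvalues are of order $1/n$. There $\sqrt{Q/n}$ is of constant order, while $\Gamma=O(1/n)$.

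(c) Our proofs use only that each $V_{\theta,r}$ is an $r$-dimensional space computed without labels. Theorems 4.1, 4.3 and 4.4 therefore apply to any embedding of the training covariates, including embeddings that come with no out-of-sample formula.

### 6.2 Conclusion and Future Work

Alignment observed on the training kernel matrix implies generalization for every kernel and every distribution, provided the fitted values are suitably extended. Two questions remain. First, the rule in Theorem 4.5 is not the Gram matrix of a fixed kernel, and we do not know whether fixed kernels allow a $\log(1/\iota)$ dependence without unlabeled points. Second, the resampled extension takes polynomial time but is not practical with our constants. A cheaper extension with the same guarantee would be valuable.

## Appendix

Section A proves Proposition 3.1, and Section B proves Theorems 4.1 and 4.3. Sections C and D prove Theorems 4.4 and 4.5. Section E proves the results of Section 5, and Section F states the standard tools that we use.

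**Notation.** For vectors, $\|\cdot\|$ and $\operatorname{dist}$ refer to the unnormalized Euclidean norm. We write $\|w\|_A$ for the norm of those coordinates of $w$ that lie in $A$. We identify a target with the vector of its values $f_i=f(z_i)$.

## A Proof of Proposition 3.1

For $j\in[100n^2]$, let $(b_j,f_j)=(1,1/3)$ if $j$ is odd and $(b_j,f_j)=(7/3,1)$ if $j$ is even. Let the covariate be uniform on the points $(n^{-1/2},\sqrt{b_j}\,\mathbf e_j)$, and let $f^*$ equal $f_j$ at the $j$th point. The points are linearly independent, so $f^*$ is a linear function.

With probability at least $1-1/200$ the training points are distinct. In that case $n\mathbf K=\operatorname{diag}(b)+\mathbf 1\mathbf 1^\top/n$, where $b$ lists the values $b_j$ of the sampled points. By interlacing, all eigenvalues of $n\mathbf K$ except the first are at most $7/3$. Let $m_n$ be the sample mean of $f^*$. Since $(3-b_j)f_j=2/3$ for every $j$, we have $(n\mathbf K-3\mathbf I)f^*=(m_n-2/3)\mathbf 1$. Hence

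$$
\sum_{j\ge2}\xi_j^2\le\tfrac94(m_n-2/3)^2 .
$$

The right-hand side has mean $1/(4n)$, so it exceeds $50/n$ with probability at most $1/200$.

At every point outside the sample, $K(\mathbf x,\mathbf x_i)=1/n$ for all $i$, so $g$ is constant on these points. Both values of $f^*$ have mass at least $0.495$ outside the sample. Therefore $\|g-f^*\|_{\mathbb P}^2\ge0.495\cdot2/9>1/10$. $\square$

## B Proof of Results for the Resampled Extension

The proof has three steps. We first show that a well-aligned vector which is close to the target on the anchors is close to it everywhere. We then analyze the completion procedure on a finite pool. Finally, we pass from the pool to the population.

### B.1 Completion from Random Anchors

**Lemma B.1.** *Fix $I\subset[N]$ with $|I|=n$, a vector $f\in[-1,1]^I$, and a subspace $V\subset\mathbb R^I$ of dimension $r$ and effective rank $d$. Let $A$ be a uniform subset of $[N]$ of size $a\ge N/4$. With probability at least $1-2(n+1)e^{-t}$, every $w\in[-1,1]^I$ satisfies*

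$$
\|w-f\|^2\le C\big(\|w-f\|_A^2+\operatorname{dist}(w,V)^2+d+t\big).
$$

*Proof.* Let the columns of $U$ be an orthonormal basis of $V$, and let $H=\{i:h_i>c_1/t\}$.

*Case (i): $d=r$.* Consider the lattice $\Lambda=U\mathbb Z^r$. For $u\in\Lambda$, put $p_i=(\bar u_i-f_i)^2/4\in[0,1]$ on $I$ and $p_i=0$ elsewhere. Lemma F.1 and the inequality $1-e^{-p}\ge p/2$ on $[0,1]$ give

$$
\mathbb E\,e^{-\|\bar u-f\|_A^2/4}\le\Big(1-\frac1{2N}\sum_ip_i\Big)^a\le e^{-\|\bar u-f\|^2/32}.
$$

Since $\|u-f\|^2\le2\|\bar u-f\|^2+2\|u-\bar u\|^2$, it follows that

$$
\mathbb E\sum_{u\in\Lambda}\exp\Big(\frac{\|u-f\|^2}{128}-\frac{\|\bar u-f\|_A^2}4-\frac{\|u-\bar u\|^2}{32}\Big)\le\sum_{u\in\Lambda}e^{-\|u-f\|^2/128}\le(1+\sqrt{128\pi})^r\le e^{4r}.
$$

By Markov's inequality, with probability at least $1-e^{-t}$, all $u\in\Lambda$ satisfy

$$
\|u-f\|^2\le32\|\bar u-f\|_A^2+4\|u-\bar u\|^2+128(4r+t).
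$$

Given $w$, choose $u\in\Lambda$ with $\|u-w\|^2\le\operatorname{dist}(w,V)^2+r/4$. As $w$ lies in the cube, both $\|u-\bar u\|$ and $\|\bar u-w\|$ are at most $\|u-w\|$. The claim follows from the triangle inequality.

*Case (ii): $d=|H|$.* Let $D(w)=\|w-f\|+24\operatorname{dist}(w,V)$, and let $w_0$ minimize $D$ over $[-1,1]^I$. This vector does not depend on $A$. Put $\varrho=\max\{\|w_0-f\|,2\sqrt{t/c_1}\}$. Let $W$ be the matrix $(U,(w_0-f)/\varrho)$, with the rows in $H$ set to zero and with zero rows added outside $I$. Its rows $W_i$ satisfy $\|W_i\|^2\le2c_1/t$, and $\|W^\top W\|\le2$.

Apply Lemmas F.1 and F.2 to $\frac Na\sum_{i\in A}W_iW_i^\top-W^\top W$, with $R=8c_1/t$, variance bound $2R$ and deviation $1/144$. The failure probability is at most $2(r+1)\exp(-1/(5\cdot144^2R))\le2(n+1)e^{-t}$. Outside this event,

$$
\|Wb\|\le2\|Wb\|_A+\|b\|/12\qquad\text{for all }b\in\mathbb R^{r+1}.\tag{1}
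$$

Given $w$, take $b=(U^\top(w-w_0),\varrho)$ and $e=(\mathbf I-UU^\top)(w-w_0)$. Then $w-f=Wb+e$ on $I\setminus H$. Since $D(w_0)\le D(w)$,

$$
\|e\|\le D(w)/12,\qquad\|b\|\le3D(w)+2\sqrt{t/c_1}.
$$

The coordinates of $w-f$ in $H$ have norm at most $2\sqrt{|H|}$, and $\|Wb\|_A\le\|w-f\|_A+\|e\|$. So (1) gives

$$
\|w-f\|\le2\sqrt{|H|}+2\|w-f\|_A+3\|e\|+\frac{\|b\|}{12}\le2\sqrt{|H|}+2\|w-f\|_A+\frac{D(w)}2+\sqrt{t/c_1}.
$$

Substituting the definition of $D(w)$ and rearranging proves the claim. $\square$

### B.2 Error on the Pool

**Lemma B.2.** *Run the completion procedure on the covariates of $N$ independent draws from $\mathbb P$, and let $\Gamma(f)$ be computed on the first $n$ of them. With probability at least $1-B^{-3}$, for all $v\in[-1,1]^A$,*

$$
\sum_{i=1}^N(\widehat w_i-f_i)^2\le C\big(\|v-f\|_A^2+n\Gamma(f)+t\big).
$$

*Proof.* The left-hand side is at most $8n$, so we may assume $n\ge10^5$. Relabel the pool by an independent uniform permutation and condition on the relabeled points. The training sample becomes a tuple $I_0$, and $I_0,I_1,\dots,I_M$ are independent and uniform. The anchor set consists of the first $a$ entries of $I_0$. It is thus uniform and independent of $I_1,\dots,I_M$. We use three events.

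**Rank.** At least $q$ indices $k\ge1$ satisfy $\Gamma_{I_k}(f)\le\Gamma_{I_0}(f)$. Among any $M+1$ numbers, at most $q$ have fewer than $q$ others below or equal to them. By exchangeability, this event fails with probability at most $q/(M+1)\le B^{-4}$.

**Completion.** The conclusion of Lemma B.1 holds for every space $V_{\theta,r}$ of every tuple $I_k$ with $k\ge1$. This fails with probability at most $2M|\Theta|(n+1)^2e^{-t}\le4B^{-13}$.

**Coverage.** For every choice of $q$ of the tuples $I_1,\dots,I_M$, fewer than $q$ points lie in fewer than $q/4$ of them. To bound the failure probability, fix $q$ tuples and a set $J$ of $q$ points. The counts $|I_k\cap J|$ are independent and hypergeometric, with mean at least $q/2$. By Hoeffding's inequality, their sum is below $q^2/4$ with probability at most $e^{-q^2/8}$. Since $M,N\le e^t$ and $q\ge32t$, a union bound gives failure probability at most $(MN)^qe^{-q^2/8}\le e^{-t}$.

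All three events hold with probability at least $1-B^{-3}$. Assume they do, and put $\Delta=\|v-f\|_A^2+n\Gamma_{I_0}(f)$. For each index $k$ given by the rank event, the vector $w$ equal to $v$ on $A\cap I_k$ and to $f$ on $I_k\setminus A$ is feasible in Step 2. It satisfies $n\Gamma_{I_k}(w)\le2\Delta$. There are at least $q$ such indices, so every kept tuple has $n\Gamma_{I_k}(w^k)\le2\Delta$.

Apply the completion event to the space that attains $\Gamma_{I_k}(w^k)$. This gives $\|w^k-f\|^2\le C(\Delta+t)$ on $I_k$ for every kept $k$. By coverage and convexity,

$$
\sum_{i=1}^N(\widehat w_i-f_i)^2\le4q+\frac4q\sum_{k\text{ kept}}\|w^k-f\|^2\le C(\Delta+t).\qquad\square
$$

### B.3 From the Pool to the Population

The next lemma adapts an argument of Aden-Ali et al. (2023). We run it along the unlabeled points, whose labels appear only in the analysis. Write $Z_s=z_{n+s}$, and let $\langle Z\rangle_s$ be the multiset $\{Z_1,\dots,Z_s\}$.

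**Lemma B.3.** *For $s\in\mathcal S$, let $F_s(z)\in[0,1]$ depend on $z$, $\mathcal D$, $Z_1,\dots,Z_{s-1}$ and a random seed $\omega_s$, where the seeds are independent of each other and of the data. Suppose that for each $z$, the law of $F_s(z)$ over $\omega_s$ is unchanged when $Z_1,\dots,Z_{s-1}$ are permuted. Put $\bar F_s=\mathbb E[F_s(Z_s)\mid\mathcal D,\langle Z\rangle_s]$. Suppose that $b=b(\mathcal D)\ge0$ satisfies $\mathbb E(\bar F_s-b)_+\le B^{-3}$ for all $s$. Then for each $\varepsilon\in(0,1]$, with probability at least $1-\iota$,*

$$
\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\int F_s\,d\mathbb P\le e^\varepsilon b+\frac{Ct}{\varepsilon n}.
$$

*Proof.* A variable $F\in[0,1]$ satisfies $\mathbb Ee^{\lambda F}\le\exp((e^\lambda-1)\mathbb EF)$ for all real $\lambda$. We use this twice to form exponential supermartingales.

Given $\mathcal D$, the seeds and $Z_1,\dots,Z_{s-1}$, the variable $F_s(Z_s)$ has mean $\int F_s\,d\mathbb P$. Taking $\lambda=-\varepsilon$, with probability at least $1-e^{-t}$,

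$$
(1-e^{-\varepsilon})\sum_s\int F_s\,d\mathbb P\le\varepsilon\sum_sF_s(Z_s)+t .
$$

Next, let $\mathcal G_s$ be generated by $\mathcal D$, $\langle Z\rangle_s$ and the pairs $(Z_j,F_j(Z_j))$ with $j>s$. These $\sigma$-fields increase as $s$ decreases. By the symmetry assumption, given $\mathcal D$ and $\langle Z\rangle_s$, these pairs are independent of $\omega_s$ and of the order of $Z_1,\dots,Z_s$. Hence $\mathbb E[F_s(Z_s)\mid\mathcal G_s]=\bar F_s$. Taking $\lambda=\varepsilon$, with probability at least $1-e^{-t}$,

$$
\varepsilon\sum_sF_s(Z_s)\le(e^\varepsilon-1)\sum_s\bar F_s+t .
$$

Finally, Markov's inequality gives $\sum_s\bar F_s\le|\mathcal S|b+1$ with probability at least $1-nB^{-3}$. Combine the three bounds, using $(e^\varepsilon-1)/(1-e^{-\varepsilon})=e^\varepsilon$, $1-e^{-\varepsilon}\ge\varepsilon/2$ and $2e^{-t}+nB^{-3}\le\iota$. $\square$

### B.4 Proof of Theorem 4.1

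Take $F_s(z)=(g_s(\mathbf x)-f(z))^2/4$, with the tuples as the seed. The tuples are uniform, so permuting the non-anchor points permutes the output of the completion procedure in law. This gives the symmetry required by Lemma B.3. It also shows that $\bar F_s$ is the conditional expectation of

$$
\frac1{4s}\sum_{i=n+1}^{n+s}(\widehat w_i-f_i)^2\in[0,1],
$$

where $\widehat w$ is computed on the first $n+s$ points. Let $b=C(\|v-f\|_n^2+\Gamma(f)+t/n)$. Since $s>n/2$, Lemma B.2 shows that this quantity exceeds $b$ with probability at most $B^{-3}$. By Jensen's inequality, $\mathbb E(\bar F_s-b)_+\le B^{-3}$. Lemma B.3 with $\varepsilon=1$ and the convexity of the square complete the proof. $\square$

### B.5 Proof of Theorem 4.3

Run the procedure with an independent test point $z_{n+1}$. Put $e_i=(\widehat w_i-y_i)^2$ and $e=\sum_{i\le n+1}e_i$. The law of $(e_i)$ is invariant under permutations of the non-anchor indices, and there are at least $n/2$ of these. Hence $\mathbb E[e_{n+1}/e]\le2/n$, with the convention $0/0=0$.

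By Lemma B.2 with $f=y$, we have $e\le Cn(\Gamma(y)+t/n)$ outside an event of probability at most $B^{-3}$. Therefore

$$
\mathbb E\Big[\frac{e_{n+1}}{\Gamma(y)+t/n}\Big]\le2C+4nB^{-3}.
$$

The denominator does not depend on $z_{n+1}$, so integrating over $z_{n+1}$ gives the first claim. The second is Markov's inequality. $\square$

## C Proof of Theorem 4.4

### C.1 A Sub-Gaussian Extension

**Lemma C.1.** *Let $3n/2\le N\le2n$ and $\lambda>0$. For every ordered $n$-tuple $I$ of distinct elements of $[N]$, let $p^I\in[0,1]^I$ be arbitrary. There are vectors $\widetilde p^I\in[0,1]^{[N]\setminus I}$ such that, for uniform $I$ and every $\phi\in[-1,1]^N$,*

$$
\mathbb E_I\,e^{\lambda\Delta_I(\phi)}\le e^{18\lambda^2/n},\qquad\text{where }\ \Delta_I(\phi)=\frac1{N-n}\sum_{i\notin I}\phi_i\widetilde p_i^I-\frac1n\sum_{i\in I}\phi_ip_i^I .
$$

*Proof.* The left-hand side is convex in $\phi$, so it suffices to consider $\phi\in\{-1,1\}^N$. It is also convex in the family $(\widetilde p^I)$. By the minimax theorem, it is enough to fix a distribution $\pi$ on $\{-1,1\}^N$ and find a family with $\mathbb E_I\mathbb E_\pi e^{\lambda\Delta_I(\phi)}\le e^{18\lambda^2/n}$.

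For a distribution $\nu\ll\pi$, let $\phi^\nu$ be its mean. Put $\psi_i^\nu=\min\{\phi_i^\nu,0\}$ and $\psi_{\rm av}^\nu=\frac1N\sum_i\psi_i^\nu$. For fixed $I$, the Gibbs variational formula and a second use of the minimax theorem give

$$
\min_{\widetilde p^I}\log\mathbb E_\pi e^{\lambda\Delta_I(\phi)}=\max_\nu\Big\{\lambda\min_{\widetilde p^I}\Delta_I(\phi^\nu)-\mathrm{KL}(\nu\|\pi)\Big\}.
$$

The minimum of $\phi_i^\nu p$ over $p\in[0,1]$ is $\psi_i^\nu$. Hence

$$
\lambda\min_{\widetilde p^I}\Delta_I(\phi^\nu)\le\frac\lambda{N-n}\sum_{i\notin I}\psi_i^\nu-\frac\lambda n\sum_{i\in I}\psi_i^\nu=c\sum_{i\in I}(\psi_{\rm av}^\nu-\psi_i^\nu),\qquad c=\frac{\lambda N}{n(N-n)}\le\frac{3\lambda}n .
$$

This bound no longer involves $p^I$, which is why $p^I$ may depend arbitrarily on $I$.

Choose the minimizing $\widetilde p^I$ for each $I$. Let $J_1,\dots,J_n$ be independent uniform indices and $\epsilon_1,\dots,\epsilon_n$ independent uniform signs. Then

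$$
\begin{aligned}
\mathbb E_I\mathbb E_\pi e^{\lambda\Delta_I(\phi)}
&\overset{(i)}\le\mathbb E\exp\max_\nu\Big\{c\sum_{l=1}^n(\psi_{\rm av}^\nu-\psi_{J_l}^\nu)-\mathrm{KL}(\nu\|\pi)\Big\}\\
&\overset{(ii)}\le\mathbb E\exp\max_\nu\Big\{2c\sum_{l=1}^n\epsilon_l\psi_{J_l}^\nu-\mathrm{KL}(\nu\|\pi)\Big\}\\
&\overset{(iii)}\le\mathbb E\exp\max_\nu\Big\{2c\sum_{l=1}^n\epsilon_l\phi_{J_l}^\nu-\mathrm{KL}(\nu\|\pi)\Big\}\\
&\overset{(iv)}=\mathbb E\,\mathbb E_\pi\exp\Big(2c\sum_{l=1}^n\epsilon_l\phi_{J_l}\Big)\le e^{2c^2n}\le e^{18\lambda^2/n}.
\end{aligned}
$$

Here (i) is Lemma F.1. Step (ii) is symmetrization with an independent copy of the indices, where the two copies each take half of the KL term and are separated by convexity. Step (iii) applies Lemma F.3 to one sign at a time, and (iv) is the Gibbs formula again. $\square$

The families that satisfy Lemma C.1 form a compact convex set, and we always take its element of least Euclidean norm. This choice commutes with relabelings of $[N]$.

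### C.2 Construction and Analysis

Assume $M_L=1$ by scaling, and assume $t\le n$, since otherwise the claim is trivial. Put $t_r=(r+1)\log(n+1)+t$ and $\lambda_r=\sqrt{nt_r}$.

**Construction.** Fix a pool of $N=n+s$ covariates with $s\in\mathcal S$. For each tuple $I$ and each $(\theta,r)$, consider the binary vectors $(\mathbf 1\{u_i>c\})_{i\in I}$ with $u\in V_{\theta,r}$ and $c\in\mathbb R$. By Sauer's lemma there are at most $(n+1)^{r+1}$ of them. List them lexicographically in the coordinates of the tuple, and repeat the last one until the list has exactly this length. For each $(\theta,r,j)$, apply Lemma C.1 with $\lambda_r$ to the $j$th vectors of these lists. Write $\Delta^{\theta,r,j}$ for the resulting discrepancy at the training tuple $(1,\dots,n)$.

For $\tau\in(-1,1)$, the vector $(\mathbf 1\{v_i>\tau\})_i$ appears in the list of the training tuple, first at some position $j(\tau)$. Let $g_{s,\tau}(\mathbf x)\in[0,1]$ be the value of its extension at the last point of the pool $(\mathbf x_1,\dots,\mathbf x_{n+s-1},\mathbf x)$. Define

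$$
\widetilde{\mathrm{Ext}}_{\theta,r}v(\mathbf x)=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\Big(-1+\int_{-1}^1g_{s,\tau}(\mathbf x)\,d\tau\Big).
$$

**Linearizing the loss.** Let $L'$ be the right derivative of $L$ in its second argument, and set

$$
G_s(z)=L(y,-1)+\int_{-1}^1L'(y,\tau)\,g_{s,\tau}(\mathbf x)\,d\tau .
$$

The function $L'(y,\cdot)$ is nondecreasing. So among all $[0,1]$-valued weights with a given integral, the indicator of an initial interval minimizes this expression. Therefore

$$
0\le L\Big(y,-1+\int_{-1}^1g_{s,\tau}(\mathbf x)\,d\tau\Big)\le G_s(z)\le3.\tag{2}
$$

At a training point, $L(y_i,v_i)=L(y_i,-1)+\int_{-1}^1L'(y_i,\tau)\mathbf 1\{v_i>\tau\}\,d\tau$.

The construction commutes with relabelings. Hence $G_s$ is symmetric in $Z_1,\dots,Z_{s-1}$, and $\bar G_s=\mathbb E[G_s(Z_s)\mid\mathcal D,\langle Z\rangle_s]$ is the corresponding average over the $s$ unlabeled points of the pool $(z_1,\dots,z_{n+s})$. With $\phi_i^\tau=L'(y_i,\tau)$, we obtain

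$$
\bar G_s-\widehat{\mathcal E}(v)=\Delta_0+\int_{-1}^1\Delta^{\theta,r,j(\tau)}(\phi^\tau)\,d\tau ,
$$

where $\Delta_0$ is the average of $L(y,-1)$ over the unlabeled points minus its average over the training points.

**Bounding the discrepancy.** Hoeffding's inequality gives $\Delta_0\le2\sqrt{t/n}$ with probability at least $1-e^{-t}$. By exchangeability and Lemma C.1, the variable

$$
\sum_{\theta,r,j}\frac12\int_{-1}^1\exp\big(\lambda_r\Delta^{\theta,r,j}(\phi^\tau)-19t_r\big)\,d\tau
$$

has mean at most $|\Theta|(n+1)e^{-t}\le B^{-19}$. It is thus at most $1$ with probability at least $1-B^{-19}$. On this event, keep only the selected $(\theta,r)$ and $j=j(\tau)$. Jensen's inequality then gives

$$
\int_{-1}^1\Delta^{\theta,r,j(\tau)}(\phi^\tau)\,d\tau\le38\sqrt{t_r/n}.
$$

Lemma B.3 therefore applies to $F_s=G_s/3$ with $3b=\widehat{\mathcal E}(v)+40\sqrt{t_r/n}$. Take $\varepsilon=\sqrt{t/n}$, and use (2), the convexity of $L$ and $\widehat{\mathcal E}(v)\le1$. This proves the theorem. $\square$

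## D Proof of Theorem 4.5

We hide the labels in the covariates by standard $n$-out-of-$n$ secret sharing.

**The rule.** Let $R=8\binom{n+m}{m+1}$, and let $N_0$ be a multiple of $R$ with $N_0\ge8R(n+m+1)^2$. Let $\mathcal I$ be the family of $n$-element subsets of $[N_0]$ whose sum is divisible by $R$. A covariate consists of an index $j\in[N_0]$ and, for each $I\in\mathcal I$ containing $j$, a share in $\{-1,1\}^I$.

If the indices of the training covariates form a set $I\in\mathcal I$, the rule multiplies their $n$ shares for $I$ coordinatewise. It arranges the product in sample order as a vector $\mathbf g$ and returns $\mathbf g\mathbf g^\top/n$. Otherwise it returns $0$.

**A random distribution.** Draw independent uniform signs $\sigma_1,\dots,\sigma_{N_0}$. Independently for each $I\in\mathcal I$, draw $n$ shares uniformly, subject to their product being $(\sigma_j)_{j\in I}$, and give one to each $j\in I$. Any $n-1$ of these shares are uniform and independent of the signs. Let $\mathbb P$ be uniform on the resulting $N_0$ covariates, with label $\sigma_j$ at index $j$.

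**The error.** Let $J_1,\dots,J_{n+m}$ be the indices of the observed points, and let $J$ be that of a test point. The event $\Sigma$ that $R$ divides $J_1+\dots+J_n$ has probability $1/R$. Given $\Sigma$:

- two of the $n+m+1$ indices coincide with probability at most $R(n+m+1)^2/N_0\le1/8$;
- $J$ and some $n-1$ observed indices have a sum divisible by $R$ with probability at most $\binom{n+m}{n-1}/R=1/8$.

If neither happens, every $I\in\mathcal I$ containing $J$ has a share that is in none of the observed covariates or the test covariate. Then $\sigma_J$ is a uniform sign independent of all inputs of the learner, so the squared error at the test point is at least $1$ with probability at least $1/2$.

Let $W=\mathbf 1\{J_1,\dots,J_n\text{ distinct}\}\int\min\{1,(\widehat g(\mathbf x)-y)^2\}\,d\mathbb P$. We have shown that $\mathbb E[W\mid\Sigma]\ge3/8$. Since $W\le1$, this gives $\Pr(W\ge1/4\mid\Sigma)\ge1/6$.

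On $\Sigma\cap\{W\ge1/4\}$, the rule returns $\mathbf y\mathbf y^\top/n$ and the error is at least $1/4$. This event has probability at least $1/(6R)$ on average over $\mathbb P$, and hence for some $\mathbb P$. $\square$

## E Proof of Results for General Losses

### E.1 Proof of Corollary 5.2

Condition on the training covariates. Since $|f^*|\le1/2$, we have $(|b|-1)_+\le(b-f^*)^2$ for all real $b$. Assumption 5.1 then gives

$$
c_2(b-f^*(\mathbf x))^2\le\mathbb E\big[L^+(y,b)-L^+(y,f^*(\mathbf x))\mid\mathbf x\big]\le c_3(b-f^*(\mathbf x))^2
$$

for all $b\in\mathbb R$, with $c_2=\min\{c_0,1\}/2$ and $c_3=c_0'+M_L+1$.

Let $\zeta(u)$ be $\sum_i\big(L^+(y_i,u_i)-L^+(y_i,f_i^*)\big)$ minus its conditional mean. Only the terms $L(y_i,\cdot)$ are random. By Hoeffding's lemma, $\zeta$ has sub-Gaussian increments with parameter $M_L\|u-u'\|$, and $\zeta(f^*)=0$.

For $l=0,1,2,\dots$, apply Lemma F.4 with $s=t+l$ to the set $\{f^*\}\cup\{u\in V_{\theta,r}:\|u-f^*\|\le2^l\}$. On this set it gives $|\zeta|\le CM_L2^l\sqrt{r+1+t+l}$. For each $u$ use the smallest admissible $l$, and take a union bound over $(\theta,r,l)$. With probability at least $1-4|\Theta|(n+1)e^{-t}\ge1-\iota$,

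$$
|\zeta(u)|\le\frac{c_2}2\|u-f^*\|^2+C'(r+t)\qquad\text{for all }\theta,\ r\text{ and }u\in V_{\theta,r}.
$$

If $C_0\ge C'$, the definition of $\widehat u$ yields, for every such $u$,

$$
\frac{c_2}2\|\widehat u-f^*\|^2\le\Big(c_3+\frac{c_2}2\Big)\|u-f^*\|^2+(C_0+C')r+2C't .
$$

Take $u$ to be the projection of $f^*$ on $V_{\theta,r}$, so that $\|u-f^*\|^2=n\sum_{j>r}\xi_{\theta,j}^2$. Clipping does not increase the error, and $d_{\theta,r}\le r$. Theorem 4.1 and Assumption 5.1 complete the proof. $\square$

### E.2 Proof of Corollary 5.3

Let $\lambda=n^{-\alpha/(2\gamma\alpha+1)}$, and let $r$ be the number of eigenvalues of $\mathbf K$ above $\lambda$. By Corollary 5.2, it suffices to show that $\mathbb Er\lesssim\lambda^{-1/\alpha}$ and $\mathbb E\sum_{j>r}\xi_j^2\lesssim\lambda^{2\gamma}+1/n$.

**Bounding the rank.** Let $J=\lceil\lambda^{-1/\alpha}\rceil$. Project the feature map on the top $J$ population eigendirections. This writes $\mathbf K$ as a matrix of rank at most $J$ plus a positive semi-definite matrix with expected trace $\sum_{j>J}\widetilde\mu_j$. Hence $\mathbb Er\le J+\lambda^{-1}\sum_{j>J}\widetilde\mu_j\lesssim\lambda^{-1/\alpha}$.

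**Bounding the bias.** Define the seminorm $\mathcal N(h)=(\mathbb E\sum_{j>r}\xi_j(h)^2)^{1/2}$ on square-integrable functions. Clearly $\mathcal N(h)\le\|h\|_{\mathbb P}$. For every sample and every $h$ in the RKHS, $\sum_{j>r}\xi_j(h)^2\le\lambda\|h\|_K^2$.

Let $\widehat Th=\frac1n\sum_ih(\mathbf x_i)K(\cdot,\mathbf x_i)$. Then $\xi_j(\widehat Th)=\mu_j\xi_j(h)$ and $\mathbb E\|Th-\widehat Th\|_K^2\le\kappa^2\|h\|_{\mathbb P}^2/n$. Therefore

$$
\mathcal N(Th)\le\lambda\,\mathcal N(h)+\kappa\sqrt{\lambda/n}\,\|h\|_{\mathbb P}.\tag{3}
$$

Write $\gamma=\beta+k$ with $\beta\in(0,1]$ and an integer $k\ge0$. Split $g=g_1+g_2$, where $g_1$ is the component on the eigenvalues $\widetilde\mu_j>\lambda$. Then $\mathcal N(T^\beta g_2)\le\lambda^\beta\|g\|_{\mathbb P}$.

If $\beta\le1/2$, then $\mathcal N(T^\beta g_1)\le\sqrt\lambda\,\|T^\beta g_1\|_K\le\lambda^\beta\|g\|_{\mathbb P}$. If $\beta>1/2$, then $\lambda\ge1/n$, and (3) with $h=T^{\beta-1}g_1$ gives $\mathcal N(T^\beta g_1)\le(1+\kappa)\lambda^\beta\|g\|_{\mathbb P}$.

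In both cases $\mathcal N(T^\beta g)\lesssim\lambda^\beta$. Applying (3) another $k$ times gives $\mathcal N(f^*)\lesssim\lambda^\gamma+n^{-1/2}$. $\square$

## F Supporting Lemmas

**Lemma F.1** (Hoeffding, 1963; Gross & Nesme, 2010). *Let $A$ be a uniform $a$-element subset of $[N]$, and let $J_1,\dots,J_a$ be independent and uniform on $[N]$. For every convex $G:\mathbb R^N\to\mathbb R$,*

$$
\mathbb E\,G\Big(\sum_{i\in A}\mathbf e_i\Big)\le\mathbb E\,G\Big(\sum_{l=1}^a\mathbf e_{J_l}\Big).
$$

*In particular, Hoeffding's inequality and Lemma F.2 remain valid for sampling without replacement.*

**Lemma F.2** (Matrix Bernstein inequality; Tropp, 2012). *Let $X_l$ be independent, centered, symmetric $k\times k$ matrices with $\|X_l\|\le R$ and $\|\sum_l\mathbb EX_l^2\|\le\sigma^2$. Then for $\eta>0$,*

$$
\Pr\Big(\Big\|\sum_lX_l\Big\|\ge\eta\Big)\le2k\exp\Big(-\frac{\eta^2}{2\sigma^2+2R\eta/3}\Big).
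$$

**Lemma F.3** (Contraction; Ledoux & Talagrand, 1991, proof of Theorem 4.12). *Let $G$ be convex and nondecreasing, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. For a bounded set $\mathcal T\subset\mathbb R^2$ and a uniform sign $\epsilon$,*

$$
\mathbb E\,G\Big(\sup_{(a,b)\in\mathcal T}\{a+\epsilon\psi(b)\}\Big)\le\mathbb E\,G\Big(\sup_{(a,b)\in\mathcal T}\{a+\epsilon b\}\Big).
$$

**Lemma F.4** (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6). *Let $\zeta$ be a continuous process on a subset of a $k$-dimensional Euclidean ball of radius $\varrho$. Suppose that $\mathbb Ee^{\lambda(\zeta(u)-\zeta(u'))}\le e^{\lambda^2M_L^2\|u-u'\|^2/2}$ for all $\lambda,u,u'$. Then, with probability at least $1-2e^{-s}$,*

$$
\sup_{u,u'}|\zeta(u)-\zeta(u')|\le CM_L\varrho\sqrt{k+s}.
$$
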